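# ONE SECOND MOMENT SUFFICES: A SHORT PROOF OF THE PUBLIC-TO-PRIVATE RISK BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Privacy-Preconditioned Representation Learning for Differentially Private Adaptation*. That theorem bounds the population risk of clipped, noisy, projected gradient descent on a frozen public representation. Our proof writes each per-example gradient as a matrix determined by the record, applied to a bounded vector determined by the iterate. A single second moment of that matrix controls both clipping and the reuse of private records. The theorem then follows from one scalar recursion, without fourth moments or an intermediate theorem for individual tasks. The bound also becomes slightly stronger: the projection radius may be smaller, and the clipping term is zero when the threshold exceeds the uniform gradient bound.

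## 1 INTRODUCTION

In private transfer learning, public tasks determine a feature map $x\mapsto Ux$, and sensitive records are used only to fit a head $v$. When the head is trained by differentially private stochastic gradient descent (DP-SGD), its gradients are clipped, perturbed, and computed repeatedly on the same records. Theorem 1 of Anonymous (2026), which we call the *source paper*, accounts for all of these effects in shared linear regression.

The original proof moves through a fixed dataset, a fixed task, and finally a random task. It bounds the clipping error by a quadratic function of the gradient norm. Squaring that error produces fourth-order quantities, which need their own estimates at each of the last two stages. Data reuse requires two further estimates, for an empirical covariance and an empirical feature–label correlation.

We instead factor the gradient of record $i$ as

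$$g_i(v)=M_i\,u(v),$$

where $M_i$ does not depend on $v$ and $u(v)$ is bounded. Sampling error and clipping error are then both linear in the matrices $M_i$. Their mean squares are bounded by multiples of $\mathbb E\|Ux\|^2$, which is exactly the quantity that the public stage certifies. We can therefore average over the task, the records, and the algorithm together from the start.

**Contributions.** We prove the source theorem under its hypotheses and with constants no larger than its own. The proof consists of one lemma and one recursion, and uses only Euclidean geometry and second-moment calculations. The theorem is conditional on two public events. We also establish these, replacing a two-level concentration argument by a single application of McDiarmid's inequality. Results appear in Section 5 and are proved in Appendices A and B.

## 2 RELATED WORK

**Public representations and private heads.** The closest work is the source paper, whose Appendix B contains the only earlier proof of this theorem that we know. We retain its comparison with a contracting population-gradient step, its use of Young's inequality, and its subspace-recovery argument. Thaker et al. (2024) analyze private regression in a publicly estimated subspace, using Gaussian features and a different variant of DP-SGD.

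**Clipped and inexact gradients.** Per-example clipping with Gaussian noise follows Abadi et al. (2016). Perturbed-contraction arguments are standard for inexact gradient methods (Schmidt et al., 2011), as is separating gradient bias from centered noise (Ajalloeian & Stich, 2020). Koloskova et al. (2023) characterize clipping bias for arbitrary thresholds. The expression of clipping as a *relative* error, which we use, appears in Khirirat et al. (2023).

**Uniform estimates.** Separating a bounded parameter from an average of independent vectors is the usual device for linear and kernel classes (Bartlett & Mendelson, 2002). Foster et al. (2018) develop uniform convergence of gradients more generally. Regarding the whole sample of a task as one observation is familiar in meta-learning (Maurer, 2005). Our contribution is to combine these devices so that one moment does all the statistical work in the private stage.

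## 3 PROBLEM SETUP AND PRELIMINARIES

**Tasks and prediction.** Let $\mathcal U=\{U\in\mathbb R^{k\times d}:UU^\top=I_k\}$ and $P_U=U^\top U$. For a common $U^\star\in\mathcal U$, a task $\theta\sim\mathcal Q$ generates records with

$$y=w_\theta^\top x+\epsilon,\qquad w_\theta=(U^\star)^\top v_\theta^\star,\qquad \mathbb E[\epsilon\mid x,\theta]=0,\qquad \mathbb E[\epsilon^2\mid\theta]=\tau^2.$$

With $\Sigma_\theta=\mathbb E[xx^\top\mid\theta]$ and $\|w\|_\Sigma^2=w^\top\Sigma w$, its population squared loss is

$$L_\theta(U,v)=\tau^2+\|w_\theta-U^\top v\|_{\Sigma_\theta}^2. \tag{1}$$

Unmarked norms are Euclidean for vectors and Frobenius for matrices. For either kind of random variable, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The matrix $K_U=(I-P_U)(U^\star)^\top$ satisfies

$$\|K_U\|^2=k-\operatorname{Tr}(P_UP_{U^\star})=\tfrac12\|P_U-P_{U^\star}\|^2. \tag{2}$$

**Assumption 1** (Bounded model). *Every task satisfies $\|x\|\le X$, $|y|\le Y$, $\|v_\theta^\star\|\le B_\star$, and $\mu_0I\preceq\Sigma_\theta\preceq\beta I$, where $\mu_0>0$.*

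**Private adaptation.** Let $\mathcal B_v$ be the centered ball of radius $B_v>0$ in $\mathbb R^k$, and let $\Pi$ be the projection onto it. The public stage fixes $U\in\mathcal U$, $v_0\in\mathcal B_v$, and $C>0$. An independent new task $\theta$ supplies $n\ge2$ records, i.i.d. given $\theta$. Put

$$g_i(v)=2(v^\top Ux_i-y_i)Ux_i,\qquad \operatorname{clip}_C(g)=g/\max\{1,\|g\|/C\}.$$

With a fresh uniform size-$b$ subset $B_t\subseteq[n]$ and fresh independent noise at each step, the update is

$$v_{t+1}=\Pi\Big[v_t-\eta\Big(\frac1b\sum_{i\in B_t}\operatorname{clip}_C g_i(v_t)+\xi_t\Big)\Big],\qquad \xi_t\sim\mathcal N\Big(0,\frac{\sigma^2C^2}{b^2}I_k\Big). \tag{3}$$

The analysis allows every $\sigma\ge0$, including the value chosen by a privacy accountant. Write

$$B_r=Y+B_vX,\qquad \nu_{n,b}=\frac{n-b}{b(n-1)},\qquad \widehat g(v)=\frac1n\sum_{i=1}^n\operatorname{clip}_C g_i(v).$$

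## 4 METHODOLOGY

Two properties of squared loss drive the proof. First, gradients on $\mathcal B_v$ have norm at most $2B_rX$. The fraction of a gradient that clipping removes is therefore at most

$$\kappa=\Big(1-\frac{C}{2B_rX}\Big)_+.$$

Second, gradients are affine in $v$, so appending one coordinate gives the factorization $g_i(v)=M_iu(v)$. The difference between $\widehat g(v)$ and the population gradient becomes

$$\Big[\frac1n\sum_i(M_i-\bar M)-\frac1n\sum_i\kappa_iM_i\Big]u(v),\qquad \bar M=\mathbb E[M_1\mid\theta],\quad 0\le\kappa_i\le\kappa.$$

The iterate enters only through $u(v)$ and the fractions $\kappa_i$, and both have deterministic bounds. Its dependence on the records consequently needs no further argument. Relative to $\|M_1\|_{L^2}$, the first average costs $n^{-1/2}$ and the second costs $\kappa$.

## 5 THEORETICAL ANALYSIS

### 5.1 PUBLIC RECOVERY AND TRANSFER

We first specify the two events on which the source theorem is stated. Draw $m$ public tasks independently from $\mathcal Q$, and draw a fixed number $n_j$ of conditionally independent records from task $j$. Define

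$$A_j=\frac1{n_j}\sum_i x_{j,i}x_{j,i}^\top,\qquad \widehat R_{\rm proj}(U)=\frac1m\sum_j\operatorname{Tr}(P_UA_j),\qquad R_{\rm proj}(U)=\frac1m\sum_j\operatorname{Tr}(P_U\Sigma_j).$$

For $\lambda\ge0$, let $J_\lambda(U,V)=m^{-1}\sum_jL_j(U,v_j)+\lambda R_{\rm proj}(U)$, and let $\widehat J_\lambda$ be its empirical version. Consider the class of pairs with $U\in\mathcal U$ and all heads in a fixed ball containing the true heads. Let $\Delta_B$ be the supremum of $|J_\lambda-\widehat J_\lambda|$ on this class. Let $(\widehat U_\lambda,\widehat V_\lambda)$ minimize $\widehat J_\lambda$ on it to within $\xi_{\rm opt}$.

**Proposition 1** (Public events).

*(a) Recovery. If every $\Sigma_j\succeq\alpha I$ and $m^{-1}\sum_jv_j^\star(v_j^\star)^\top\succeq\gamma I$, with $\alpha,\gamma>0$, then*

$$\|P_{\widehat U_\lambda}-P_{U^\star}\|^2\le B_{\rm sub}:=\min\Big\{2k,\ \frac{2}{\alpha\gamma}\big[2\Delta_B+\xi_{\rm opt}+\lambda R_{\rm proj}(U^\star)\big]\Big\}.$$

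*(b) Transfer. Let $\Sigma_{\rm meta}=\mathbb E\Sigma_\theta$. With probability at least $1-\delta_R$,*

$$\sup_{U\in\mathcal U}\big|\operatorname{Tr}(P_U\Sigma_{\rm meta})-\widehat R_{\rm proj}(U)\big|\le\Gamma:=X^2\sqrt{k/m}\,\Big(1+\sqrt{2\log(1/\delta_R)}\Big).$$

The source paper defines its transfer event with the larger tolerance

$$\Gamma_R=\sqrt kX^2\Big(1+\sqrt{2\log(2/\delta_R)}\Big)\Big(\frac1{\sqrt m}+\frac1m\sqrt{\textstyle\sum_j1/n_j}\Big).$$

From now on, expectations are conditional on the public stage and include the draw of the new task. On the source paper's two events, $U=\widehat U_\lambda$ satisfies

$$\|P_U-P_{U^\star}\|^2\le B_{\rm sub},\qquad \mathbb E\|Ux\|^2\le r, \tag{4}$$

with $r=r_{\rm pub}(U):=\min\{X^2,\widehat R_{\rm proj}(U)+\Gamma_R\}$. Nothing else about public training is used.

### 5.2 PRIVATE ADAPTATION AND PREDICTION RISK

**Theorem 1** (Public-to-private risk bound). *Suppose Assumption 1 and (4) hold, and $B_v\ge\sqrt{\beta/\mu_0}\,B_\star$. Take $0<\eta\le1/(2\beta)$ and $\zeta>0$, and put*

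$$q=(1+\zeta)(1-2\eta\mu_0)^2,\qquad a=1+1/\zeta,\qquad S_T=\sum_{t=0}^{T-1}q^t.$$

*Then the last iterate of (3) satisfies*

$$\mathbb E[L_\theta(U,v_T)-\tau^2]\le\frac{\beta B_\star^2}{2}B_{\rm sub}+4\beta B_v^2q^T+\beta\eta^2S_T\Big\{aD^2+\Big(\nu_{n,b}+\frac{k\sigma^2}{b^2}\Big)C^2\Big\}, \tag{5}$$

*where $D=2B_r\sqrt r\,(\kappa+n^{-1/2})$. Moreover,*

$$D^2\le\frac{2B_r^4X^2}{C^2}\,r+\frac{16(B_v^2X^2+Y^2)}{n}\,r. \tag{6}$$

This contains the source theorem at full strength. Substitute (6) into (5), take $r=r_{\rm pub}(U)$, and enlarge the $C^{-2}$ term by a factor $1+1/n$. The result is exactly inequality (11) of the source paper. Its radius condition $B_v\ge\beta B_\star/\mu_0$ implies ours because $\beta\ge\mu_0$.

## 6 DISCUSSION AND LIMITATIONS

Table 1 lists the steps that the proof removes or merges.

**Table 1:** Ingredients of the two proofs. Symbols and numbering in the middle column belong to the source paper.

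| Step | Source paper | This proof |
|---|---|---|
| Clipping and data reuse | A quadratic clipping bound and two empirical deviations | One linear identity |
| Moments for the gradient bias | Five: $\mathbb E\widehat R_U^2$, the variances of $\widehat H_U$ and $\widehat c_U$, $\mathbb E_\theta R_U$, and $\mathbb E_\theta R_U^2$ | One: the second moment of $M_1$ |
| Averaging | Fixed-dataset recursion, task-specific Theorem 4, then integration over tasks | One recursion |
| Optimal head | Inverse formula and a separate norm estimate | One orthogonal projection |
| Public transfer | Record-level and task-level concentration, with a union bound | One concentration bound |

Both bounds remain conservative because they use the worst-case residual $B_r$. Neither explains the benefit of thresholds far below $2B_rX$. The factorization is specific to affine gradients, and the head projection is still needed. We do not address the source paper's separate coverage theorem for the maximum-norm penalty.

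## 7 CONCLUSION

Once clipping is treated as a relative error, clipping and sampling act linearly on the same random matrices. The public certificate for $\mathbb E\|Ux\|^2$ controls both, and the risk bound follows by iterating one inequality.

## A PUBLIC RECOVERY AND TRANSFER

This appendix shows when hypothesis (4) holds. The proof of Theorem 1 is independent of it.

*Proof of Proposition 1.* (a) Write $(U,V)=(\widehat U_\lambda,\widehat V_\lambda)$. The component of $w_j-U^\top v_j$ orthogonal to the row space of $U$ is $K_Uv_j^\star$. Task diversity, (1), and approximate optimality therefore give, in turn,

$$\alpha\gamma\|K_U\|^2\le\frac\alpha m\sum_j\|K_Uv_j^\star\|^2\le J_\lambda(U,V)-\tau^2\le J_\lambda(U^\star,V^\star)-\tau^2+2\Delta_B+\xi_{\rm opt}.$$

Now use $J_\lambda(U^\star,V^\star)=\tau^2+\lambda R_{\rm proj}(U^\star)$ and (2). Identity (2) also gives the cap $2k$.

(b) Here probability is over the public tasks and their records together. The matrices $A_j$ are independent, have mean $\Sigma_{\rm meta}$, and satisfy $\|A_j\|\le X^2$. Thus $F=\|m^{-1}\sum_jA_j-\Sigma_{\rm meta}\|$ has $\mathbb EF\le(\mathbb EF^2)^{1/2}\le X^2/\sqrt m$.

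McDiarmid's inequality (1989) states that if a function of $m$ independent variables changes by at most $c$ when any one variable is replaced, then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/(mc^2))$. Taking $c=2X^2/m$ gives $F\le\Gamma/\sqrt k$ with probability at least $1-\delta_R$. Cauchy–Schwarz and $\|P_U\|=\sqrt k$ finish the proof. □

## B PRIVATE RISK

### B.1 CLIPPING AND DATA REUSE

**Lemma 1** (Gradient error). *Every random $v\in\mathcal B_v$, however it depends on the task and its records, satisfies*

$$\|\widehat g(v)-\nabla_vL_\theta(U,v)\|_{L^2}\le D.$$

*Proof.* Define vectors in $\mathbb R^{k+1}$ and matrices in $\mathbb R^{k\times(k+1)}$ by

$$p_i=\big(\sqrt{B_v/X}\,Ux_i,\ y_i/\sqrt Y\big),\qquad u=\big(\sqrt{X/B_v}\,v,\ -\sqrt Y\big),\qquad M_i=2Ux_i\,p_i^\top,$$

reading $0/0$ as $0$ if $Y=0$. Both $p_i$ and $u$ have norm at most $\sqrt{B_r}$. We have $g_i(v)=M_iu$ and $\nabla_vL_\theta(U,v)=\bar Mu$, where $\bar M=\mathbb E[M_1\mid\theta]$. Since $\|g_i(v)\|\le2B_rX$, clipping multiplies $g_i(v)$ by $1-\kappa_i$ for some $\kappa_i\in[0,\kappa]$. Hence

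$$\widehat g(v)-\nabla_vL_\theta(U,v)=\Big[\frac1n\sum_i(M_i-\bar M)-\frac1n\sum_i\kappa_iM_i\Big]u.$$

Given $\theta$, the terms of the first average are independent and centered, so its $L^2$ norm is at most $n^{-1/2}\|M_1\|_{L^2}$. By the triangle inequality, the second has $L^2$ norm at most $\kappa\|M_1\|_{L^2}$. Finally, $\|M_1\|_{L^2}\le2\sqrt{B_rr}$ by (4), and $\|u\|\le\sqrt{B_r}$ pointwise. □

### B.2 PROOF OF THEOREM 1

**From risk to distance.** Let $U^\top v^\circ$ be the $\Sigma_\theta$-orthogonal projection of $w_\theta$ onto the row space of $U$. Then $v^\circ\in\mathcal B_v$, because

$$\mu_0\|v^\circ\|^2\le\|U^\top v^\circ\|_{\Sigma_\theta}^2\le\|w_\theta\|_{\Sigma_\theta}^2\le\beta B_\star^2.$$

Put $H=U\Sigma_\theta U^\top$, so $\mu_0I\preceq H\preceq\beta I$. By (1) and Pythagoras,

$$L_\theta(U,v)-\tau^2=\|w_\theta-U^\top v^\circ\|_{\Sigma_\theta}^2+\|v-v^\circ\|_H^2\le\frac{\beta B_\star^2}{2}B_{\rm sub}+\beta\|v-v^\circ\|^2. \tag{7}$$

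For the inequality, compare $U^\top v^\circ$ with $P_Uw_\theta$, whose residual is $K_Uv_\theta^\star$, and apply (2) and (4). The equality shows that $\nabla_vL_\theta(U,v)=2H(v-v^\circ)$.

**Centered noise.** Condition on the task, the records, and $v_t$. The vectors $c_i=\operatorname{clip}_Cg_i(v_t)-\widehat g(v_t)$ sum to zero and satisfy $\sum_i\|c_i\|^2\le nC^2$. In particular, $\sum_{i\ne j}c_i^\top c_j=-\sum_i\|c_i\|^2$. Expanding the square gives the classical finite-population formula (Cochran, 1977):

$$\mathbb E\Big\|\frac1b\sum_{i\in B_t}c_i\Big\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|c_i\|^2\le\nu_{n,b}C^2.$$

The noisy direction in (3) therefore has conditional mean $\widehat g(v_t)$ and total conditional variance at most $N=(\nu_{n,b}+k\sigma^2/b^2)C^2$.

**The recursion.** Let $e_t=\|v_t-v^\circ\|_{L^2}$, averaging over the new task, its records, and the algorithm. Then

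$$
\begin{aligned}
e_{t+1}^2&\le\|v_t-v^\circ-\eta\,\widehat g(v_t)\|_{L^2}^2+\eta^2N\\
&\le\big((1-2\eta\mu_0)e_t+\eta D\big)^2+\eta^2N\\
&\le q\,e_t^2+\eta^2(aD^2+N).
\end{aligned}
$$

The first line uses the variance bound and the fact that $\Pi$ is nonexpansive and fixes $v^\circ$. The second uses Lemma 1 and $0\preceq I-2\eta H\preceq(1-2\eta\mu_0)I$. The third is Young's inequality, $(s+s')^2\le(1+\zeta)s^2+as'^2$. Since $e_0\le2B_v$,

$$e_T^2\le4B_v^2q^T+\eta^2S_T(aD^2+N).$$

Taking expectations in (7) at $v=v_T$ proves (5).

For (6), the inequality $1-s\le1/(4s)$ for $s>0$ gives $\kappa\le B_rX/(2C)$. Since also $B_r^2\le2(B_v^2X^2+Y^2)$,

$$D^2\le8B_r^2r\Big(\kappa^2+\frac1n\Big)\le\frac{2B_r^4X^2}{C^2}\,r+\frac{16(B_v^2X^2+Y^2)}{n}\,r.\qquad\square$$
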